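# When Routing Is Within a Constant Factor of Network Coding for Wireless Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare routing with network coding for broadcast in wireless networks with error-free point-to-multipoint transmissions. In general, coding can raise the throughput of an $n$-node network by a factor of order $\log n$. We identify a topological condition, *contact sparsity*, under which an online routing policy achieves a fixed fraction of the entire multi-source cut-set region. The fraction is very small, but depends only on the sparsity parameter, whatever the size, rates and scheduling constraints. It follows that the coding gain is bounded for disk networks in the plane with arbitrary radii and interference-free schedules. It is also bounded for equal-power SINR networks in the plane, with a fixed path-loss exponent and thresholds at least one. With one transmission mode per node, a subgraph-closed class of topologies has bounded coding gain if and only if it excludes a topological minor. In contrast, disk networks with unequal rates can have gain $\Omega(\log n)$ in three dimensions, and also in the plane once collisions are allowed.

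**Keywords:** Broadcasting, Network Coding, Cut-Set Bound, Scheduling

## 1 Introduction and Related Work

In the broadcast problem, every packet must reach every node of a network. For wired networks, Edmonds [2] showed that spanning trees achieve the minimum cut, so coding is unnecessary. In a wireless network, one transmission reaches several neighbors. For this setting, Sinha and Modiano [1] designed the Universal Max-Weight (UMW) policy, which attains the best throughput of any routing policy. Network coding attains the cut-set bound [3], which can be larger. We ask when the ratio of the two, the *coding gain*, is bounded independently of the size of the network.

For undirected networks without interference, the worst-case gain is $\Theta(\log n)$ [4, 5]. The upper bound extends to directed networks by an integrality-gap theorem of Friggstad, Könemann and Shadravan [6]. The connection between such gaps and coding gains is due to Agarwal and Charikar [7]. Alon et al. [8] constructed non-geometric radio networks, with collisions and unit rates, whose gain is $\Theta(\log\log n)$.

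The closest constant bounds are those of Ene, Korula and Vakilian [5] for undirected minor-free graphs, and of Friggstad and Mousavi [9] for quasi-bipartite directed Steiner trees in minor-free graphs. Keshavarz-Haddad and Riedi [10] bounded the gain of a single multicast session in specific geometric channel models. In unit disk graphs, minimum-weight connected dominating set admits constant-factor LP rounding [11] and an approximation scheme [12]. These results do not cover unequal ranges together with arbitrary rates and scheduling constraints. Such networks have one-way links, large cliques, and nodes with many mutually non-adjacent neighbors.

Our contributions, all for error-free channels, are the following.

- We define contact sparsity. In every $\sigma$-sparse network, an online routing policy achieves a fraction of the cut-set region that depends only on $\sigma$ (Theorem 7). Any number of sources is allowed, so this also bounds the benefit of coding across sessions. Under primary interference, the policy takes expected polynomial time per slot.
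- We deduce that the gain is bounded for disk networks in the plane with interference-free schedules. The same holds for equal-power SINR networks in the plane, with a fixed path-loss exponent and thresholds at least one (Corollaries 8 and 9).
- For networks with one mode per node, we determine exactly which subgraph-closed classes of topologies have bounded gain (Corollary 10).
- Using unequal rates, we show that the result for disks fails in three dimensions, and fails in the plane if collisions are allowed (Theorem 3).

The constants in our upper bounds are astronomically large. The results concern the dependence on the network and give no practical performance estimate.

Our sparsity condition is modeled on those used for weighted geometric set cover [13, 14] and for balls in planar graphs [15]. Those problems have no connectivity requirement, which is the main difficulty here.

Section 2 describes the model, and Section 3 gives the lower bounds. Section 4 constructs a policy for a relaxed network, and Section 5 transfers it to the physical network. Section 6 contains the applications, and Section 7 concludes. The longer proofs are in the Appendix.

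## 2 System Model and Problem Formulation

### 2.1 Network Model

A network has a set $V$ of $n$ nodes and a finite set $E$ of *modes*. A mode $e$ has a transmitter $\mathrm{tx}(e)$, a coverage set $D_e\ni\mathrm{tx}(e)$, and a positive integer rate $c_e$. We say that $e$ *covers* the nodes of $D_e$. For each $u\in D_e\setminus\{\mathrm{tx}(e)\}$, it has a *link* from $\mathrm{tx}(e)$ to $u$. A *walk* is a directed walk along links.

In each slot, a controller activates a schedule from an arbitrary nonempty family $\mathcal M\subseteq 2^E$. An active mode delivers up to $c_e$ packets, the same ones to all of $D_e$. Under *primary interference*, $\mathcal M$ consists of all sets of modes with pairwise disjoint coverage sets.

The networks of [1] are *single-mode*: each node has one mode, which covers the node and its out-neighbors. In a *disk network*, the nodes are points of Euclidean space, and $D_e$ consists of all nodes within some radius $\rho_e$ of $\mathrm{tx}(e)$. Its schedules are interference-free, as in [1], because each transmission is received in its whole disk.

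Partial reception is modeled by a separate mode for each transmitter in each set of simultaneous transmissions. The coverage sets are then no longer disks.

### 2.2 The Cut-Set Region and the Coding Gain

Arrivals are bounded and i.i.d. over slots, with mean $\lambda_s$ at node $s$. A *routing policy* only stores and forwards packets. It *supports* $\lambda$ if, almost surely, the packets of each source $s$ are delivered to all nodes at long-run rate $\lambda_s$. Let $\Lambda_{\rm route}$ be the set of supportable vectors.

For $S\subseteq V$, let
$$\delta(S)=\{e:\mathrm{tx}(e)\notin S,\ D_e\cap S\ne\emptyset\}.$$
We write $x(F)=\sum_{e\in F}x_e$. The *cut-set region* $\Lambda_{\rm cut}$ consists of all $\lambda\ge0$ for which some convex combination $\mu$ of the vectors $(c_e\mathbf 1[e\in M])_e$, $M\in\mathcal M$, satisfies
$$\mu(\delta(S))\ \ge\ \sum_{s\notin S}\lambda_s\qquad\text{for all nonempty }S\subseteq V.\tag{1}$$

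Data originating outside $S$ must cross $\delta(S)$. Hence (1) is necessary for every coding scheme that carries its information in packet contents. For a single source, linear network coding attains this bound [3]. We define the *coding gain* as the infimum of all $g$ with $\Lambda_{\rm cut}\subseteq g\,\Lambda_{\rm route}$. All our lower bounds use a single source.

### 2.3 Contact Sparsity

**Definition 1.** A *collector* consists of a node, its *sink*, and finitely many walks ending at the sink. Its nodes are the sink and the nodes of these walks. Its modes are the modes of their links. A single node is a collector with no modes. A family of collectors is *isolated* if they are node-disjoint and no mode of one covers a node of another.

**Definition 2.** Fix an isolated family and a set $Y$ of modes. The *contact set* of a collector consists of the modes in $Y$ that cover at least one of its nodes. The *contact graph* is the simple graph on $Y$ whose edges are the contact sets of size exactly two. For an integer $\sigma\ge1$, the network is *$\sigma$-sparse* if the contact graph has at most $\sigma|Y|$ edges for every isolated family and every $Y$.

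Sparsity depends on neither the rates nor $\mathcal M$.

## 3 Networks with Large Coding Gain

Sinha and Modiano [1] observe that schedules with collisions can be beneficial, but leave them aside. Under the *collision rule*, any set of nodes may transmit. A silent node receives from $i$ exactly when $i$ is the only transmitter whose disk contains it.

**Theorem 3.** *In each of the following settings, there are arbitrarily large $n$-node networks, with one source and two distinct rates, whose coding gain is $\Omega(\log n)$:*

1. *single-mode disk networks in $\mathbb R^3$ with no interference;*
2. *networks in $\mathbb R^2$ with one disk per node, under the collision rule.*

The proof is in Appendix A.1. Both parts realize the classical combination network (see [16]) geometrically. In the second part, collisions confine reception to thin regions, which a chain of nodes can cross without receiving anything.

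## 4 A Broadcast Policy for the Relaxed Network

### 4.1 Routes Priced Against the Cuts

Give the modes weights $w_e\ge0$. The weight of a walk is the sum, over its links, of the weights of their modes. Let $d(u,v)$ be the least weight of a walk from $u$ to $v$.

A *broadcast tree* from $s$ is a spanning arborescence of links rooted at $s$. Its weight is the total weight of its *distinct* modes. Let $\mathrm{OPT}_s(w)$ be the least such weight, and put
$$\mathrm{LP}_s(w)=\min\{w\cdot x:\ x\ge0,\ x(\delta(S))\ge1\ \text{ for all }\emptyset\ne S\subseteq V\setminus\{s\}\}.$$
Clearly $\mathrm{LP}_s\le\mathrm{OPT}_s$.

**Theorem 4.** *For every $\sigma$ there are a constant $\kappa_0(\sigma)$ and a randomized algorithm with the following property. Given a $\sigma$-sparse network, nonnegative integer weights, and a node $s$ that can reach all nodes, it returns a broadcast tree from $s$ of expected weight at most $\kappa_0(\sigma)\,\mathrm{LP}_s(w)$. Its expected running time is polynomial.*

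The algorithm buys a set $H$ of modes by repeated sampling. It then computes a minimum-cost arborescence in which links of $H$ are free and every other link is paid for separately. The proof is in Appendices A.2–A.4. By scaling and continuity, $\mathrm{OPT}_s\le\kappa_0(\sigma)\mathrm{LP}_s$ also holds for real weights.

**Lemma 5.** *If $\lambda$ and $\mu$ satisfy (1) in a $\sigma$-sparse network, then for all $w\ge0$,*
$$\sum_{s:\lambda_s>0}\lambda_s\,\mathrm{OPT}_s(w)\le 2\kappa_0(\sigma+1)\;w\cdot\mu .$$

*Proof.* Scale both vectors so that $\sum_s\lambda_s=1$, and put $L=w\cdot\mu$. Add a new node $r$. For each $s$, give $r$ a mode $e_s$ of weight $L$ that covers $\{r,s\}$.

The new network is $(\sigma+1)$-sparse. Indeed, at most one collector of an isolated family contains $r$. The others use only old modes, and each $e_s$ contacts at most one of them.

By (1), assigning $\mu_e$ to each old mode and $\lambda_s$ to $e_s$ is feasible for $\mathrm{LP}_r$. This solution costs $2L$. Hence some broadcast tree $\mathcal T$ from $r$ has weight at most $2\kappa_0(\sigma+1)L$.

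By max-flow min-cut, the same mode capacities carry a unit flow from $r$ to any node $v$. This flow saturates every $e_s$, so $\sum_s\lambda_s d(s,v)\le L$.

To broadcast from $s$, use the old modes of $\mathcal T$, together with a shortest walk from $s$ to each $v$ for which $\mathcal T$ uses $e_v$. Averaged over $s$ with weights $\lambda_s$, each added walk costs at most $L$, the weight of the mode it replaces. The average total is therefore at most the weight of $\mathcal T$. ∎

### 4.2 Dynamic Control of the Virtual Queues

We use the precedence relaxation of [1]. When a packet arrives, it is assigned a broadcast tree and is counted immediately as an arrival at every mode of that tree. Let $A_e(t)$ be the number of such arrivals in slot $t$. Let $\mu_e(t)$ equal $c_e$ if $e$ is active and $0$ otherwise. Starting from zero, the virtual queues evolve as
$$\tilde Q_e(t+1)=\big(\tilde Q_e(t)+A_e(t)-\mu_e(t)\big)^+ .\tag{2}$$

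In slot $t$, the policy sets $w=\tilde Q(t)$ and makes two decisions.

1. **Route selection.** It computes a tree for each source by Theorem 4.
2. **Activation.** It chooses $M\in\mathcal M$ so that the expectation of $\sum_{e\in M}c_ew_e$ is at least $1/\beta$ of the maximum. Exact max-weight scheduling has $\beta=1$.

The policy does not use the arrival rates. Put $\kappa(\sigma)=2\kappa_0(\sigma)\kappa_0(\sigma+1)$.

**Theorem 6.** *If the network is $\sigma$-sparse and $\beta\kappa(\sigma)\lambda\in\Lambda_{\rm cut}$, then $\tilde Q(t)=o(t)$ almost surely.*

*Proof.* Let $\mu$ satisfy (1) for $\beta\kappa(\sigma)\lambda$. Conditionally on the past, Theorem 4 and Lemma 5 give
$$\mathbb E[w\cdot A(t)]\le\kappa_0(\sigma)\sum_s\lambda_s\mathrm{OPT}_s(w)\le \frac{w\cdot\mu}{\beta}\le\mathbb E[w\cdot\mu(t)].$$
Squaring (2) and summing over modes and slots gives $\mathbb E\|\tilde Q(t)\|^2=O(t)$. Markov's inequality and the Borel–Cantelli lemma now give $\|\tilde Q(j^2)\|/j^2\to0$ almost surely. The increments of $\tilde Q$ are bounded, so the convergence holds along all $t$. ∎

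## 5 Control of the Physical Network

The physical network uses the same trees and activations. Each packet creates one *task* for each mode $e$ of its tree. The depth of the task is the depth of $\mathrm{tx}(e)$ in the tree.

A task of depth zero is *ready* from the slot after the packet arrives. Any other task becomes ready once the task delivering the packet to its transmitter along the tree is finished. An active mode serves ready tasks in increasing order of depth. This rule and the induction below follow [1], which adapts an argument of Gamarnik [17].

**Theorem 7.** *In every $\sigma$-sparse network, with arbitrary rates and schedules, the policy supports every $\lambda\in\Lambda_{\rm cut}/(\beta\kappa(\sigma))$. In particular,*
$$\frac{1}{\kappa(\sigma)}\,\Lambda_{\rm cut}\ \subseteq\ \Lambda_{\rm route}\ \subseteq\ \Lambda_{\rm cut}.$$

*Proof.* Let $G(t)=\max_{e,\,t'\le t}\tilde Q_e(t')$, which is $o(t)$ almost surely by Theorem 6. By (2), on any interval of slots before $t$, the arrivals at a mode exceed its offered service by at most $G(t)$.

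Let $U_k(t)$ count the unfinished tasks of depth at most $k$ at the start of slot $t$, with $U_{-1}=0$. Fix a mode $e$. Let $t_0<t$ be the last slot in which $e$ had fewer than $c_e$ ready tasks of depth at most $k$. Slot $0$ qualifies, so $t_0$ exists.

At time $t_0$, each task of $e$ that is not ready waits for its own unfinished task of smaller depth. So $e$ then has at most $c_e+U_{k-1}(t_0)$ unfinished tasks of depth at most $k$. After slot $t_0$, all its offered service goes to tasks of depth at most $k$. At time $t$ it therefore has at most
$$2c_e+U_{k-1}(t_0)+G(t)$$
of them. Summing over $e$ and inducting on $k$ gives $U_n(t)=O(1+G(t))=o(t)$.

Every undelivered packet has an unfinished task. The strong law of large numbers completes the proof. ∎

### Efficient Implementation

Route selection takes expected polynomial time. Under primary interference, sparsity also gives polynomial-time activation with $\beta=32\sigma$, by the method of Chan and Har-Peled [18].

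Maximize $\sum_ec_ew_ey_e$ subject to $y\ge0$ and $\sum_{e:u\in D_e}y_e\le1$ for all $u$. The optimum is at least the maximum schedule weight.

Take any set $F$ of modes, and sample each $e\in F$ independently with probability $y_e/2$. Use all single nodes as collectors. A conflicting pair $e,e'$ in $F$ becomes a contact edge with probability at least $y_ey_{e'}/8$. Hence the sum of $y_ey_{e'}$ over conflicting pairs in $F$ is at most $4\sigma y(F)$. So some mode of $F$ conflicts with $y$-mass at most $8\sigma$ within $F$.

Order the modes by repeatedly removing such a mode. Mark each $e$ independently with probability $y_e/(16\sigma)$. Activate each marked mode that conflicts with no later marked mode. The schedule is feasible and contains $e$ with probability at least $y_e/(32\sigma)$.

## 6 Applications

### 6.1 Disk Networks in the Plane

**Corollary 8.** *Every disk network in the plane is $3$-sparse. Its coding gain is at most $\kappa(3)$, for all radii, rates and families of interference-free schedules.*

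*Proof.* Suppose that a mode $g$ at $p$ covers $q$, that a mode $g'$ at $p'$ covers $q'$, and that the segments $pq$ and $p'q'$ meet. Then
$$|pq'|+|p'q|\le|pq|+|p'q'|\le\rho_g+\rho_{g'},$$
so $g$ covers $q'$ or $g'$ covers $q$.

For each contact edge $\{e,e'\}$, choose a collector with that contact set. Draw a segment from $\mathrm{tx}(e)$ to a collector node covered by $e$, and continue along straight links to the sink. Do the same from $\mathrm{tx}(e')$.

Suppose that the drawings of two edges with no common endpoint meet. Then a mode used in one drawing covers a node of the other collector. Isolation forbids this for the modes of the first collector. The contact set of the second collector forbids it for the endpoints of the first edge. Thus such edges are drawn disjointly.

A small perturbation into general position preserves this property. The Hanani–Tutte theorem [19] says that a graph is planar if it has a drawing in which every two non-adjacent edges cross an even number of times. So the contact graph is planar and has at most $3|Y|$ edges. ∎

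### 6.2 The Physical Interference Model

Place the nodes at distinct points of the plane. All use unit power, the noise is $\nu\ge0$, and the path-loss exponent is $\alpha>0$. Each transmitter chooses a rate from its own finite menu, and each rate has a threshold $\theta\ge1$. When the set $J$ transmits, a silent node $u$ decodes $i\in J$ if
$$|iu|^{-\alpha}\ge\theta\Big(\nu+\sum_{j\in J\setminus\{i\}}|ju|^{-\alpha}\Big),$$
where $\theta$ is the threshold of the rate chosen by $i$. Every set $J$ is allowed.

**Corollary 9.** *The coding gain of such a network is at most $4^{\alpha+1}\kappa(3)$.*

*Proof.* We use a randomized form of signal strengthening [20]. Fix a schedule. For each transmitter $i$ with a receiver, let $u_i$ be its farthest receiver, let $\rho_i=|iu_i|$, and let $I_i$ be the interference at $u_i$. Since $\theta\ge1$, we have $I_i\le\rho_i^{-\alpha}$.

Silence the transmitters with no receiver, and keep each of the others independently with probability $4^{-\alpha}/2$. Then drop each $i$ for which the interference at $u_i$ exceeds $4^{-\alpha}I_i$. By Markov's inequality, $i$ survives both steps with probability at least $4^{-\alpha-1}$.

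For distinct survivors $i,j$, we have $|ju_i|\ge4\rho_i$. Every node $v\neq i$ within $\rho_i$ of $i$ therefore satisfies $|jv|\ge|ju_i|/2$. So $v$ is silent, its interference is at most $2^\alpha4^{-\alpha}I_i\le I_i$, and its signal is at least that of $u_i$. Hence $v$ decodes $i$.

Consider the disk network whose schedules are those in which each transmitter is decoded throughout its chosen disk. We have shown that its cut-set region contains $4^{-\alpha-1}\Lambda_{\rm cut}$. Its routing policies are valid in the original network, so Corollary 8 gives the bound. ∎

### 6.3 A Characterization for Subgraph-Closed Classes

The *underlying graph* of a network is the simple undirected graph formed by its links.

**Corollary 10.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider all single-mode networks whose underlying graph is in $\mathcal G$, with arbitrary rates and schedules. Their coding gain is bounded if and only if, for some $q$, no subdivision of $K_q$ belongs to $\mathcal G$.*

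*Proof.* A contact edge $\{e,e'\}$ yields an undirected path from $\mathrm{tx}(e)$ to $\mathrm{tx}(e')$ whose interior lies in its collector. The interior contains no transmitter of a mode in $Y$, because every mode covers its own transmitter. The collectors are disjoint, so the underlying graph contains a subdivision of the contact graph.

A graph with no subdivision of $K_q$ has average degree $O(q^2)$ [21]. Thus the networks are $O(q^2)$-sparse, and Theorem 7 applies.

If no such $q$ exists, then $\mathcal G$ contains a subdivision of every graph. Appendix A.1 shows that the gain is then unbounded. ∎

## 7 Conclusion

With error-free channels, a large coding gain for broadcast requires a dense contact graph. Disks in the plane cannot form one, whatever their radii. A third dimension or the collision rule makes a logarithmic gain possible. It remains open to find a reasonable value for the planar constant, and to decide whether Corollary 9 extends to arbitrary unequal powers.

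## A Appendix

### A.1 Proofs of the Lower Bounds

Let $k\ge2$ and $m=\binom{2k}{k}$. Identify the $k$-subsets $a$ of $\{1,\dots,2k\}$ with the integers $1,\dots,m$.

Each construction has $2k$ *relays* of rate $1$. All other nodes are *fast*, with rate $kn$. They form a group containing the source and one group $G_a$ for each $a$. Consider two conditions.

- **(A)** Each group is strongly connected by its own links. No fast node covers a node of another group. Every relay is covered by a node of the source group.
- **(B)** Relay $j$ covers a node of $G_a$ exactly when $j\in a$.

Assume both conditions and no interference, and let $S$ be a nonempty set avoiding the source. If $S$ splits a group or contains a relay, then $\delta(S)$ contains a fast mode. Otherwise $S$ is a union of groups $G_a$, and $\delta(S)$ contains at least $k$ relays. So the cut-set bound is at least $k$.

A routed packet must be sent by at least $k+1$ relays, since otherwise it misses some $G_a$. The routing rate is thus at most $2k/(k+1)<2$, and the gain is at least $k/2$.

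**Subdivisions.** Join a source vertex to all relays, and join a vertex $a$ to each relay $j\in a$. Take any subdivision of this graph, with links in both directions. The components left after deleting the relays are groups satisfying (A) and (B). This completes the proof of Corollary 10.

**Three dimensions.** Put relay $j$ at $(4mj,0,0)$ with radius $2m$. The fast nodes are integer points and have radius $1$. The source group consists of the points $(x,0,-1)$ with $0\le x\le8km$. The group $G_a$ consists of the points
$$(x,2a,4m),\ \ 0\le x\le8km,\qquad\text{and}\qquad(4mj,2a,z),\ \ j\in a,\ 0\le z\le4m.$$
Different groups are at distance at least $2$, and (A) and (B) hold. Since $n=O(km^2)=2^{O(k)}$, the gain is $\Omega(\log n)$.

**Collisions in the plane.** Define
$$x_{ja}=\begin{cases}4m(j-1)+4a,& j\text{ odd},\\ 4m(j-1)+4(m+1-a),& j\text{ even}.\end{cases}$$
For $j<2k$, join $(x_{ja},0)$ to $(x_{j+1,a},0)$ by three sides of a square. Draw it above the horizontal axis for odd $j$ and below for even $j$. For fixed $j$, these arches are nested. They form one curve for each $a$, and distinct curves are at distance at least $4$.

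Let $G_a$ consist of the integer points of curve $a$, omitting $(x_{ja},0)$ whenever $j\notin a$. Give these nodes radius $2$, so that $G_a$ remains strongly connected.

Put $Z=(8km)^2$ and $h_j=4m(j-1)+2m+2$. Place relay $j$ at $(h_j,-Z)$ with radius $\sqrt{Z^2+4m^2}$. The source group is a single node at $(0,-Z)$ with radius $8km$. Condition (A) holds.

The disk of relay $j$ contains $(x,y)$ exactly when $(x-h_j)^2+y^2+2Zy\le4m^2$. The nodes of the groups $G_a$ satisfy $|x-h_j|\le8km$ and $|y|\le8m$. Among these nodes, therefore:

- those above the axis lie in no relay disk;
- those below the axis lie in every relay disk;
- a node $(x_{ja},0)$ lies in the disk of relay $j$ and of no other relay.

Thus (B) describes the receptions when all relays transmit together. Use that schedule half of the time, and share the other half equally among the fast nodes, one at a time. The cut argument above gives a cut-set bound of at least $k/2$.

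Under routing, a relay $j\notin a$ can reach $G_a$ only in a slot in which no other relay transmits. Charge each slot equally to the relay transmissions in it. A delivered packet is either sent by a lone relay or sent by at least $k+1$ relays. In both cases it is charged at least $1/2$.

The routing rate is therefore at most $2$, and the gain is at least $k/4$. Again $n=O(km^2)$, which proves Theorem 3. ∎

### A.2 Counting Contact Sets

The following argument is of Clarkson–Shor type [22]; see also [23].

**Lemma 11.** *In a $\sigma$-sparse network, fix an isolated family, a set $Y$ of modes, and an integer $K\ge2$. There are at most $(6\sigma K+2)^{2\sigma+1}|Y|$ distinct nonempty contact sets of size at most $K$.*

*Proof.* Discard the collectors with larger contact sets. Call two modes *partners* if some contact set contains both.

Keep each mode of $Y$ independently with probability $1/K$. A pair of partners becomes a contact edge of the sample with probability at least $K^{-2}(1-1/K)^{K-2}\ge1/(3K^2)$. The expected number of contact edges is at most $\sigma|Y|/K$. So there are at most $3\sigma K|Y|$ pairs of partners, and some mode $e$ has at most $6\sigma K$ partners.

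A set of $q$ modes shattered by the contact sets has a complete contact graph, so $q\le2\sigma+1$. By the Sauer–Shelah lemma, at most $(6\sigma K+2)^{2\sigma+1}$ contact sets contain $e$. Delete $e$ and the collectors it contacts, and induct. ∎

### A.3 Proof of Theorem 4: Buying Modes

Write $r$ for the root. After scaling, assume that all weights are multiples of $16$. Let $x$ be optimal for $\mathrm{LP}_r(w)$, and put $L=w\cdot x$. This program has a flow formulation of polynomial size.

Choose an integer $C\ge64$ and a rational $\eta\in(0,1]$ so that the quantities
$$K=32C,\qquad B=(6\sigma K+2)^{2\sigma+1},\qquad\gamma=2^{1-C/2}+2K\eta$$
satisfy $\gamma BC\le1/256$. Since $B$ is polynomial in $C$, it suffices to take $C$ large and then $\eta$ small. All these constants depend only on $\sigma$.

A *scale* is a number in $\{1,2,4,\dots\}$. For a node $v$ and a scale $W$, put
$$R(v,W)=\{e:\ w_e\ge W,\ e\text{ covers some }u\text{ with }d(u,v)\le\eta W\}.$$
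A *demand* is a pair $a=(v_a,W_a)$ whose set $R_a=R(v_a,W_a)$ satisfies $x(R_a)\ge1/16$. A set of modes *hits* $a$ if it meets $R_a$.

Fix a shortest walk between each ordered pair of nodes at finite distance. A *probe* is a pair $(\omega,\tau)$, where $\omega$ is one of these walks and $\tau\le\max_ew_e$ is a scale at least as large as the weight of $\omega$. The probe *visits* $a$ if $\tau\ge W_a$ and some node $u$ of $\omega$ has $d(u,v_a)\le2W_a$.

For a nonnegative vector $z$ on the probes, let $z[a]$ be its total on the probes visiting $a$, and let $\|z\|=\sum\tau z_{\omega,\tau}$. There are polynomially many demands and probes.

**Lemma 12.** *Let $\mathcal A$ be a set of demands, and let $f\ge0$ satisfy $f(R_a)\ge1$ for all $a\in\mathcal A$. Put each mode $e$ in $H$ independently with probability $\min\{1,Cf_e\}$. Let $\mathrm{val}(H)$ be the minimum of $w\cdot f'+\eta\|z\|$ over all $f',z\ge0$ such that*
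$$f'(R_a)+z[a]\ge1\qquad\text{for every }a\in\mathcal A\text{ not hit by }H.$$
*Then $\mathbb E\,\mathrm{val}(H)\le\frac14\,w\cdot f$.*

*Proof.* We apply double sampling [24] to optimal dual solutions. Enlarging $H$ cannot increase $\mathrm{val}(H)$. It therefore suffices to treat a multiset $H$ with independent $\mathrm{Poisson}(Cf_e)$ numbers of copies of the modes. Note that $\mathrm{val}(H)\le w\cdot f$ always.

For each $H$, fix an optimal dual solution $y^H\ge0$. It is supported on the demands not hit by $H$, has total $\mathrm{val}(H)$, and satisfies
$$\sum_{a:\,e\in R_a}y_a\le w_e\ \text{ for each mode }e,\qquad\sum_{a\text{ visited by }(\omega,\tau)}y_a\le\eta\tau\ \text{ for each probe}.\tag{3}$$

Let $H'$ be an independent copy of $H$, and let $X$ be the multiset sum of $H$ and $H'$. Put $\bar y=\mathbb E[y^H\mid X]$, which also satisfies (3). Let $X_a$ be the part of $X$ in $R_a$. We split the demands by $|X_a|$, counted with multiplicity.

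*Small demands: $|X_a|<C/2$.* The sample $H'$ is independent of $y^H$. By Chebyshev's inequality, it has fewer than $C/2$ elements in $R_a$ with probability at most $4/C$. These demands have expected $\bar y$-mass at most $w\cdot f/16$.

*Large demands: $|X_a|>K$.* By (3), $\sum_a\bar y_a|X_a|\le w(X)$. Since $\mathbb E\,w(X)=2C\,w\cdot f$, their expected mass is also at most $w\cdot f/16$.

*Medium demands.* Fix $X$. For a scale $\tau$, let $\mathcal A_\tau$ consist of the remaining demands for which the least weight in $X_a$ lies in $[\tau,2\tau)$. Each has $W_a\le\tau$. Let $Y_\tau$ be the set of modes in $X$ of weight at least $\tau$. We claim that
$$\bar y(\mathcal A_\tau)\le4\gamma B\,\tau|Y_\tau|.\tag{4}$$

For $a\in\mathcal A_\tau$, build a collector $\Gamma_a$ with sink $v_a$ as follows. For each $e\in X_a$, choose $u\in D_e$ with $d(u,v_a)\le\eta W_a$, and add the fixed shortest walk from $u$ to $v_a$. All nodes of $\Gamma_a$ are within distance $\eta W_a$ of $v_a$. Its contact set in $Y_\tau$ is therefore exactly the set of modes in $X_a$.

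For $a,b\in\mathcal A_\tau$, write $a\to b$ if $X_a=X_b$, or if a mode of $\Gamma_a$ covers a node of $\Gamma_b$. Fix $a$. We bound the mass of all $b$ with $a\to b$.

First consider those with $X_b=X_a$. By (3), their total $y^H$-mass is at most $2\tau$, and it is zero unless $H$ avoids $X_a$. Given $X$, each copy belongs to $H$ independently with probability $1/2$. Their $\bar y$-mass is thus at most $2^{1-C/2}\tau$.

Next take one of the at most $K$ walks $\omega$ of $\Gamma_a$. Its weight is at most $\eta\tau$. Suppose that a mode $g$ of $\omega$ covers a node of $\Gamma_b$.

- If $w_g\ge W_b$, then $g\in R_b$. Summing the first constraint of (3) over the modes of $\omega$ bounds the mass of these $b$ by $\eta\tau$.
- If $w_g<W_b$, then $d(\mathrm{tx}(g),v_b)\le2W_b$, so the probe $(\omega,\tau)$ visits $b$. The second constraint bounds the mass of these $b$ by $\eta\tau$.

Altogether, $\sum_{b:\,a\to b}\bar y_b\le\gamma\tau$.

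Now select each $a\in\mathcal A_\tau$ independently with probability $\bar y_a/(2\gamma\tau)$. This is at most $1/2$, because $a\to a$. Discard each selected $a$ for which $a\to b$ for some other selected $b$. A selected demand survives with probability at least $1/2$. Hence some outcome has at least $\bar y(\mathcal A_\tau)/(4\gamma\tau)$ survivors.

The collectors of the survivors have distinct contact sets, and no mode of one covers a node of another. They are also node-disjoint. Indeed, a collector with a link has all its nodes covered by its own modes, and two equal single-node collectors have equal contact sets. The family is therefore isolated. Lemma 11 bounds its size by $B|Y_\tau|$, which proves (4).

Finally, $\sum_\tau\tau|Y_\tau|\le2w(X)$. The expected mass of the medium demands is thus at most $16\gamma BC\,w\cdot f\le w\cdot f/16$. Adding the three bounds proves the lemma. ∎

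**Lemma 13.** *In expected polynomial time, one can find $H$ and $z$ such that every demand $a$ is hit by $H$ or has $z[a]\ge1$, and*
$$\mathbb E\,w(H)\le32CL,\qquad\mathbb E\|z\|\le16L/\eta.$$

*Proof.* Start with all demands and $f=16x$. In each round, sample as in Lemma 12 and compute an optimal basic solution $(f',z')$. Add the sample to $H$ and add $2z'$ to $z$. Remove the demands that are hit or have $z'[a]\ge1/2$. The others satisfy $2f'(R_a)\ge1$, so continue with $f=2f'$.

Each round at least halves $\mathbb E[w\cdot f]$. While a demand remains, $w\cdot f\ge1$, so the expected number of rounds is $O(\log(2+L))$. In expectation, a round adds at most $C\,w\cdot f$ to $w(H)$ and at most $w\cdot f/(2\eta)$ to $\|z\|$. Summing the geometric series gives the bounds. ∎

### A.4 Proof of Theorem 4: Connecting the Network

Give each link of a mode $e$ cost $0$ if $e\in H$ and cost $w_e$ otherwise. Let $\Phi$ be the minimum cost of a spanning arborescence rooted at $r$. Such an arborescence can be found in polynomial time. As a broadcast tree, it has weight at most $w(H)+\Phi$. Theorem 4 therefore follows from Lemma 13 and the next lemma, which does not use sparsity.

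**Lemma 14.** *If every demand $a$ is hit by $H$ or has $z[a]\ge1$, then*
$$\Phi=O\big(w(H)+\|z\|+L/\eta\big),$$
*with an absolute implied constant.*

*Proof.* We use Fulkerson's theorem [25]. For nonnegative integer costs, it gives a laminar family of $\Phi$ nonempty subsets of $V\setminus\{r\}$, with repetitions, such that the number of members entered by any link is at most its cost. Apply it to the costs divided by $16$, and repeat every member $16$ times.

Order the members by inclusion, stacking equal copies, to obtain a forest. The *height* of a member is the largest number of members on a downward path starting from it. Join each non-leaf member to a child of greatest height. This partitions the family into *chains* $P$, each of the form
$$S_P(1)\subseteq\dots\subseteq S_P(\ell_P),$$
where $S_P(h)$ has height $h$. Each $\ell_P$ is a multiple of $16$, and $\sum_P\ell_P=\Phi$.

Let $W_P$ be the scale with $\ell_P/32<W_P\le\ell_P/16$. A mode is *heavy* for $P$ if its weight is at least $W_P$, and *light* otherwise. We use two facts.

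**(F1)** For any walk, the number of members that it meets but does not start in is at most its weight. This follows from the bound on links.

**(F2)** Let $P\ne P'$ and $\ell_{P'}\le\ell_P$. Suppose that $S_P(h)$ meets $S_{P'}(h')$, where $h\le\ell_P/2$. Then all of $P'$ lies below $S_P(h)$, and $\ell_{P'}<\ell_P/2$.

To see (F2), note that one of the two members is an ancestor of the other. It is then a strict ancestor of the top of the other's chain. Comparing heights shows that the ancestor is $S_P(h)$.

By (F2), the lengths of the chains with $u\in S_P(\ell_P/2)$ grow at least geometrically, for each node $u$. Thus, for every $\ell\geq 0$,
$$\sum\{\ell_P:\ u\in S_P(\ell_P/2),\ \ell_P\le\ell\}\le2\ell.\tag{5}$$
In particular, those chains with $W_P\le\tau$ have total length at most $64\tau$.

We divide the chains into three types.

**Type 1: some $v\in S_P(\ell_P/4)$ makes $(v,W_P)$ a demand.** Fix such a demand for $P$. By (F1), every $u$ with $d(u,v)\le2W_P\le\ell_P/8$ lies in $S_P(3\ell_P/8)$.

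If $e\in H$ hits the demand, then $\mathrm{tx}(e)$ also lies in this set, because the links of $e$ cost nothing. By (5), these chains have total length at most $64w(H)$.

Now consider the chains whose demand is visited by a fixed probe $(\omega,\tau)$. Those for which $\omega$ starts in $S_P(\ell_P/2)$ have total length at most $64\tau$, by (5). For each of the others, $\omega$ enters at least $\ell_P/8$ members of $P$. By (F1), their total length is at most $8\tau$. Multiplying by $z_{\omega,\tau}$ and summing gives
$$\sum_{\text{type 1}}\ell_P\le64w(H)+72\|z\|.\tag{6}$$

**Type 2: $P$ is not of type 1, and for every $h\le\ell_P/4$ the light modes in $\delta(S_P(h))$ have $x$-mass at least $1/16$.** For each chain $P'$ whose top has a parent, mark the $W_{P'}$ members immediately below that parent in the parent's chain. At most $\Phi/16$ members are marked.

Let $S_P(h)$ be unmarked, with $h\le\ell_P/4$, and let $e\in\delta(S_P(h))$ be light for $P$. A link of $e$ enters at most $w_e$ members. So there is a lowest member $S_P(h')$ of $P$ containing $\mathrm{tx}(e)$, and $h<h'\le h+w_e$.

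The members containing $\mathrm{tx}(e)$ form an upward path, along which the scales of the chains do not decrease. Suppose that a chain $P'$ immediately precedes $P$ on this path. Its top is a child of $S_P(h')$. Since $S_P(h)$ is unmarked, $W_{P'}\le w_e$.

Thus $P$ is the first chain on the path whose scale exceeds $w_e$. The mode $e$ determines $P$ and $h'$, and hence arises for at most $w_e$ of these unmarked members. Summing $x_e$ over all such pairs gives
$$\frac1{16}\Big(\sum_{\text{type 2}}\frac{\ell_P}4-\frac\Phi{16}\Big)\le L,\qquad\text{so}\qquad\sum_{\text{type 2}}\ell_P\le64L+\frac\Phi4.\tag{7}$$

**Type 3: all other chains.** Each has a member $S_P=S_P(h)$, with $h\le\ell_P/4$, such that
$$x(\{e\in\delta(S_P):e\text{ light}\})<\tfrac1{16},\qquad x(R(v,W_P))<\tfrac1{16}\ \text{ for all }v\in S_P.\tag{8}$$
We pay for these chains with a single flow, so that nested sets do not reuse the same capacity.

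A *flow* $\varphi$ assigns nonnegative values to links, with total at most $x_e$ on the links of each mode $e$. A unit on a link of $e$ costs $w_e$, whether or not $e\in H$. Every flow therefore costs at most $L$.

A link is *inside* $S$ if both its ends are in $S$. A flow is *optimal in $S$* if its cost cannot be reduced by changing links inside $S$ while preserving the net inflow at every node.

Start with $\varphi=0$, and process the type 3 chains in nonincreasing order of length. Each chain is accepted or skipped. Accepting $P$ changes only links inside $S_P$. It injects a supply $\xi_P\ge0$ of total $1/2$ at nodes of $S_P$, absorbs it at one node of $S_P$, and leaves $\varphi$ optimal in $S_P$.

By (F2), each later set is contained in $S_P$ or disjoint from it. Consequently, $\varphi$ is optimal in $S_P$ when $P$ is reached, and the flow entering $S_P$ never changes afterwards.

When $P$ is reached, let $I_P$ be the flow entering $S_P$ on heavy modes, plus the supply already injected in $S_P$. Skip $P$ if $I_P\ge1/16$, and accept it otherwise.

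*Claim.* The acceptance of $P$ can be carried out so that the cost of $\varphi$ rises by at least $\frac38\eta W_P$.

*Proof of the claim.* Write $S=S_P$ and $\varrho=\eta W_P$. By (8), the flow entering or injected in $S$ totals less than $1/8$. The flow leaving $S$ is therefore also less than $1/8$.

For $\mathrm{tx}(e)\in S$, let $\hat x_e$ be $x_e$ minus the flow on links of $e$ that leave $S$. Let $b_u$ be the net inflow at $u\in S$ on links inside $S$. The negative entries of $b$ total less than $1/8$ in absolute value. The same holds for the positive entries, since $b(S)=0$.

By linear programming duality, the least cost of realizing $b$ inside $S$ with capacities $\hat x$ is
$$\max_{\pi\in\mathbb R^S}\Big[\sum_{u\in S}b_u\pi_u-\sum_{e:\,\mathrm{tx}(e)\in S}\hat x_e\max_{u\in D_e\cap S}\big(\pi_u-\pi_{\mathrm{tx}(e)}-w_e\big)^+\Big].\tag{9}$$
This equals the current cost of $\varphi$ inside $S$. Take an optimal $\pi$, and choose $v\in S$ with the largest $\pi_v$. Put $U_0=\{u\in S:d(u,v)\le\varrho\}$.

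Let $v\in U\subseteq U_0$. We have $x(\delta(U))\ge1$. The heavy modes of $\delta(U)$ belong to $R(v,W_P)$. Its light modes with transmitter outside $S$ belong to $\delta(S)$. By (8), the modes from $S\setminus U$ into $U$ thus have $x$-mass above $7/8$, and $\hat x$-mass above $3/4$.

The net flow into $U$ on inside links is $b(U)<1/8$, so every such cut has residual capacity above $1/2$. Represent each mode by an arc of capacity $\hat x_e$ followed by uncapacitated arcs to its receivers in $S$. By max-flow min-cut in the residual network, an additional $1/2$ unit can be sent from $S\setminus U_0$ to $v$. Let $\xi_P$ record where it originates. Send it, and then make the flow optimal in $S$.

To bound the new cost, replace $b$ in (9) by $b+\frac12\mathbf 1_v-\xi_P$, and evaluate the objective at
$$\pi'_u=\max\big\{\pi_u,\ \min\{\pi_u+\varrho,\ \pi_v+\varrho-d(u,v)\}\big\}.$$
For an inside link of $e$ from $p$ to $u$, we have $d(p,v)\le w_e+d(u,v)$. Hence $\pi'_u-\pi'_p\le\max\{\pi_u-\pi_p,\,w_e\}$, and no subtracted term of (9) increases.

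Since $0\le\pi'-\pi\le\varrho$, the term $\sum_ub_u\pi_u$ falls by at most $\varrho/8$. Moreover, $\pi'_v=\pi_v+\varrho$, while $\pi'_u\le\pi_v$ on $S\setminus U_0$ by the choice of $v$. The new half unit therefore contributes at least $\varrho/2$. The cost rises by at least $3\varrho/8$, which proves the claim.

The final flow costs at most $L$, and $W_P>\ell_P/32$. Hence
$$\sum_{\text{accepted}}\ell_P\le86L/\eta.\tag{10}$$

For the skipped chains, we bound $\sum\ell_PI_P$ using (5). A unit of flow on a link of $e$ contributes at most $64w_e$ to this sum. A unit of supply injected by an accepted chain $P'$ contributes at most $2\ell_{P'}$, since it counts only for chains processed later. Thus
$$\frac1{16}\sum_{\text{skipped}}\ell_P\ \le\ \sum_{\text{skipped}}\ell_PI_P\ \le\ 64L+\sum_{\text{accepted}}\ell_{P'}.\tag{11}$$

Combining (6), (7), (10) and (11) gives
$$\tfrac34\Phi\le64w(H)+72\|z\|+O(L/\eta).$$
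This proves Lemma 14 and completes the proof of Theorem 4. ∎
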